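# The Price of Simulatability in Sum Query Auditing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online auditor for a private database must answer each query exactly or deny it. Because a denial can leak information, auditors are usually required to be *simulatable*: their decisions may not depend on the true answer. Nabar, Marthi, Kenthapadi, Mishra and Motwani asked how much utility this requirement costs. We determine the cost for random sum queries under probabilistic compromise, for $n$ values drawn uniformly from $[0,1]$ and fixed privacy parameters with at least three protected intervals.

Of $n$ uniformly random queries, a simulatable auditor can answer only $O(n/\log n)$ in expectation before a compromise. This bound is attained if a compromise probability of $1/n$ is tolerated. We construct an auditor that looks at the data and answers $\Omega(n)$ of the queries. Against every adaptive attacker, and with its denials taken into account, it keeps the posterior probability of each protected interval exactly equal to the prior. The price of simulatability is therefore $\Theta(\log n)$. For random queries of a large fixed size, the gap widens to $O(1)$ against $\Omega(n)$.

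We also give an auditor that is never compromised and answers any prescribed fraction, short of one, of the first $n/(\ln\ln n)^2$ uniformly random queries. Our results are information-theoretic, and we do not bound running times.

## 1. INTRODUCTION

Suppose that a hospital lets analysts ask for the total of some measurement over any group of patients. It promises that every figure it releases is exact, so it can protect a patient only by refusing some requests. The *online auditing problem* is to decide, as each query arrives, whether to refuse it.

A refusal is itself a message. If the hospital refuses exactly when the true answer would be revealing, an attacker can reason backwards from the refusal. The remedy proposed in [10] is *simulatability*, under which the decision depends only on what the attacker already knows. That paper also defines *probabilistic compromise*. The range of the data is cut into $\alpha$ intervals, and a breach occurs when the attacker's probability that some value lies in some interval changes by more than a prescribed factor.

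Simulatability is one way to make denials harmless, but there may be cheaper ones. In [13], where the utility of an auditor is measured by the number of random queries it answers, the authors call the loss the *price of simulatability* and leave its analysis open. They show that linearly many random sum queries can be answered if only exact disclosure has to be prevented. This raises two questions. Is linear utility possible under probabilistic compromise? And can an auditor gain by looking at the data, once it is charged for everything its denials reveal?

We show that linear utility is possible, and that it requires giving up simulatability. The table gives expected numbers of answers before a compromise, for uniform data and fixed privacy parameters with $\alpha\ge3$. The auditors in the last column are never compromised, whatever queries are asked.

| Queries | Best simulatable auditor | Our auditors |
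|---|---|---|
| $n$ uniformly random sums | $\Theta(n/\log n)$ | $\Theta(n)$ |
| $T=n/(\ln\ln n)^2$ uniformly random sums | $o(T)$ | $\ge(1-\eta)T$, for any fixed $\eta>0$ |
| $n$ random sums of a fixed size $r\ge\alpha^2$ | $O(1)$ | $\Theta(n)$ |

The logarithm has a simple source. Under a simulatable auditor, the attacker's belief about each individual performs a random walk with steps of size about $n^{-1/2}$. A typical walk stays safe for order $n$ steps, but the worst of the $n$ walks escapes after order $n/\log n$ steps.

Our auditors stop these walks. They run the real database alongside a few decoys, and they answer only when all of these give the same answer. Which one is real stays perfectly hidden. A record whose intervals are spread evenly over the decoys is then protected permanently.

Section 2 covers related work and definitions. Section 3 constructs the two auditors and proves that they are private, and Section 4 analyzes their utility. Section 5 determines the utility of simulatable auditing, and Section 6 concludes. The longer technical proofs are in the appendix.

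## 2. BACKGROUND

### 2.1 Related Work

Early work on sum queries guards against exact disclosure, either by limiting the size and overlap of queries [7] or by linear algebra [4]. In [10], the authors give a simulatable sum auditor under probabilistic compromise. In [13], the authors treat max and min queries under that definition. They also prove that the classical sum auditor first denies after $\Theta(n)$ random queries.

It has been observed before that safe denials need not be simulatable. A weaker requirement is proposed in [17], and [9] gives both a simulatable and a data-dependent rule for suppressing the states of a Markov chain. We know of no earlier asymptotic separation for sum queries under probabilistic compromise.

The closest technique is that of [16], where the authors erase symbols of a sequence in order to hide designated positions perfectly. A symbol is released with probability equal to its smallest likelihood over all values of the secret, divided by its likelihood under the true value. Our answering step uses this rule. It cannot be applied directly when every record is secret, since a sum has disjoint ranges when all its terms are low and when all are high. Our contribution is to protect all $n$ records by hiding a single small index. That a release can be independent of each record while depending on the records jointly is the theme of [14], where the release is an arbitrary random variable and there are no queries to answer.

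Several proof ideas are borrowed. Freezing the coordinates that approach a barrier comes from discrepancy theory [12]. Lemma 1 is a variance-decrement argument of the kind used in [8], and Lemma 5 is a version of the central limit theorem for random projections [6]. Theorem 6 treats the other records as noise, as in noiseless privacy [2].

### 2.2 Preliminaries

The dataset $X=(x_1,\dots,x_n)$ is uniform on $[0,1]^n$, and $Y=X-\frac12\mathbf 1$. A query is a vector $q\in\{0,1\}^n$, and its answer is $q\cdot X$. We fix $\lambda\in(0,1)$ and an integer $\alpha\ge3$. Constants may depend on these parameters, and $n$ is assumed large.

**Probabilistic Compromise:** Let $z_i=\lceil\alpha x_i\rceil$ be the index of the interval containing $x_i$. Write $Z=(z_i)_{i\le n}$ and $Z_F=(z_i)_{i\in F}$. The *transcript* consists of all queries, answers and denials so far. It is *safe* if, for all $i$ and $b$,
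$$1-\lambda\le\alpha\Pr\{z_i=b\mid\text{transcript}\}\le 1/(1-\lambda).$$
Otherwise a *compromise* has occurred. An auditor is $(\lambda,\delta,\alpha,T)$*-private* if no attacker causes a compromise within $T$ rounds with probability greater than $\delta$. The attacker may be adaptive and computationally unbounded, and knows the auditor's algorithm. This is the definition of [10, 13], with the denials included in the conditioning.

**Simulatable Auditing:** An auditor is *simulatable* if its decision is independent of $X$ given the transcript and the current query. The posterior is then uniform on the polytope of datasets that fit the answers given.

**Utility:** Following [13], we pose independent random queries. They are uniform on $\{0,1\}^n$ unless stated otherwise. Let $U_T$ be the expected number of the first $T$ queries that are answered, not counting rounds after the first compromise. For a $(\lambda,\delta,\alpha,T)$-private auditor, the omitted rounds would add at most $\delta T$. The *price of simulatability* is the best $U_n$ of a $(\lambda,\delta,\alpha,n)$-private auditor divided by the best $U_n$ of such an auditor that is also simulatable.

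**Standard Facts:** Besides textbook inequalities, we use the following.

- **(F1)** If $V$ has $d$ orthonormal rows and $X'$ is uniform on a cube of side $\ell$, then $VX'$ has density at most $(\sqrt2/\ell)^d$ [1].
- **(F2)** A linear function of a uniform point of a polytope has a log-concave law. Its fourth central moment is at most a constant times its squared variance [11].
- **(F3)** Log-concave densities that converge weakly to a Gaussian density converge to it uniformly [5, Proposition 2].
- **(F4)** Let $s^{j}$ denote $s\in\{\pm1\}^n$ with coordinate $j$ flipped. If $\sum_j(f(s)-f(s^j))^2\le v$ for all $s$, then $\Pr\{|f-Ef|>u\}\le2e^{-u^2/v}$ for uniform $s$ [3, Chapter 5].

**Regular Posteriors:** Put $s=2q-\mathbf 1$, $\tilde s=(s,1)$ and $\tilde X=(X,\mathbf 1\cdot X)$, so that $2q\cdot X=\tilde s\cdot\tilde X$. For a law $\mu$ on the cube, let $m(\mu)$ be the mean of $X$ and $\Sigma(\mu)$ the covariance matrix of $\tilde X$. We call $\mu$ *regular* if the operator norm of $\Sigma(\mu)$ is at most $n^{0.9}$. The following lemma is proved in Appendix A.

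**LEMMA 1.** *Let $\mu^{t}$ be the law of $X$ given $\mathcal H_t$, where $(\mathcal H_t)$ is a filtration. Let $q_t$ be uniform and independent of $(X,\mathcal H_{t-1})$, and let $E_t$ be an event independent of $X$ given $(\mathcal H_{t-1},q_t)$. Suppose that $\mathcal H_t$ records $q_t$, whether $E_t$ occurred and, if it did, the value $q_t\cdot X$. Then the expected number of $t\le n$ for which $E_t$ occurs and $\mu^{t-1}$ is not regular is $O(n^{0.94})$.*

## 3. AUDITING WITH DECOYS

### 3.1 Worlds

The auditor maintains $N$ laws $\mu_1,\dots,\mu_N$ on the cube, called *worlds*, all initially uniform. It secretly draws $\kappa$ uniformly from $\{1,\dots,N\}$, independently of $X$. World $\kappa$ follows the real data and the others are decoys. The auditor also keeps a private *log*, which contains the queries and the outcomes of all steps, but not $\kappa$.

**Steps:** A step is specified by a function $f$ of the dataset and a coupling $\Gamma$, both determined by the log. Let $\nu_k$ be the law of $f$ under $\mu_k$. The coupling is a joint law of $y=(y_1,\dots,y_N)$, possibly with an extra flag, under which each $y_k$ has law $\nu_k$. The auditor sets $y_\kappa=f(X)$ and draws the rest of the outcome from $\Gamma$ conditioned on that coordinate. It logs the outcome and replaces each $\mu_k$ by $\mu_k(\cdot\mid f=y_k)$.

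Our functions $f$ will be sums and interval indices, so every world is uniform on a polytope.

**LEMMA 2.** *At all times $\kappa$ is uniform given the log. Given the log and $\kappa=k$, the dataset has law $\mu_k$.*

PROOF. Our transcripts will be functions of the log, so a new query carries no further information about $(\kappa,X)$. Assume that the claim holds before a step. Given the old log, the joint law of $(\kappa,y,X)$ at $\kappa=k$ is
$$\tfrac1N\,\nu_k(dy_k)\,\mu_k(dx\mid f=y_k)\,\Gamma(dy\mid y_k)=\tfrac1N\,\Gamma(dy)\,\mu_k(dx\mid f=y_k).$$
This is the claim after the step. □

We use two consequences. First, define
$$p_{i,b}=\frac1N\sum_k\mu_k(z_i=b).$$
The attacker's posterior probability that $z_i=b$ is $E[p_{i,b}\mid\text{transcript}]$. Second, the log is independent of $\kappa$. To prove a statement about world $k$, we may therefore assume that $\kappa=k$, which makes $\mu_k$ a true posterior.

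**The $g$-coupling:** Let $g$ be a measure with $g\le\nu_k$ for all $k$, and let $\|g\|$ be its mass. With probability $\|g\|$, the $g$-coupling takes the *common branch*, in which all the $y_k$ equal a single draw from $g/\|g\|$. Otherwise it draws the $y_k$ independently from the normalized measures $\nu_k-g$. The flag records the branch. In the common branch, the shared value is the true value $f(X)$. We write $\min_k\nu_k$ for the largest admissible $g$.

### 3.2 An Auditor with Perfect Privacy

Our first auditor uses $N=\alpha$ worlds and separates them at the start.

> 1: Run a step on $f=Z$, with $y_k=y_1+(k-1)\mathbf 1 \pmod\alpha$.
> 2: **for** each query $q$ **do**
> 3: &emsp;Run a step on $f=q\cdot X$ with the $g$-coupling for $g=\min_k\nu_k$.
> 4: &emsp;Answer if the common branch was taken, and deny otherwise.
> 5: **end for**

**Algorithm 1: Perfect Auditor**

As an illustration, take two records, two intervals and the query $x_1+x_2$. If one value is low and the other high, the decoy swaps their roles. The two worlds then give the sum the same law, and the query is answered. If both values are low or both are high, the worlds cannot agree, and the query is denied. In either case each record remains equally likely to be low or high.

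**THEOREM 1.** *Under Algorithm 1, against every attacker and at all times, $\Pr\{z_i=b\mid\text{transcript}\}=1/\alpha$ for all $i$ and $b$.*

PROOF. Line 1 is a valid coupling, because a cyclic shift of $Z$ is again uniform. After it, $z_i=b$ holds with probability one in exactly one world and with probability zero in the others. Later steps preserve this, so $p_{i,b}=1/\alpha$ throughout. □

### 3.3 An Auditor that Rarely Denies

The worlds of Algorithm 1 differ in every record, so they often disagree. Our second auditor starts with identical worlds and *pins* a record, by fixing its interval in each world, only when that record is in danger.

Pinning one record can change the probabilities of others. We control this effect by pinning independently in logarithmically many worlds. Fix $\eta\in(0,1/3)$, and set $\beta=\lambda/(6\alpha)$ and $N=\lceil2\beta^{-2}\ln n\rceil$. For the current query, let $p_{i,b}(a)=\frac1N\sum_k\mu_k(z_i=b\mid q\cdot X=a)$.

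> 1: Set $F=\emptyset$. Run a step on $f=\mathbf 1\cdot X$ with all $y_k$ equal. Call PIN.
> 2: **for** each of the first $n$ queries $q$ **do**
> 3: &emsp;Let $D=\{a:|p_{i,b}(a)-p_{i,b}|\le\eta\beta\text{ for all }i,b\}$.
> 4: &emsp;Run a step on $f=q\cdot X$ with the $g$-coupling for $g=(1-\eta)1_D\min_k\nu_k$.
> 5: &emsp;Answer if the common branch was taken, and deny otherwise. Call PIN.
> 6: **end for**
> 7: Deny all later queries.
>
> PIN: While $G=\{i\notin F:\max_b|p_{i,b}-1/\alpha|>\beta\}$ is nonempty, run a step on $f=Z_G$ with independent $y_k$ and add $G$ to $F$.

**Algorithm 2: Pinning Auditor**

We first show that few records are pinned.

**LEMMA 3.** *After any fixed sequence of $t\ge0$ queries, $E|F|=O(t+1)$.*

PROOF. Apply Gram–Schmidt to $\mathbf 1,q_1,\dots,q_t$, skipping dependent vectors. This gives a matrix $V$ with orthonormal rows $v_1,\dots,v_d$, where $d\le t+1$. Assume that $\kappa=k$. The steps then reveal the values $v_j\cdot Y$ and the batches $Z_G$, in an adaptive order. Imagine that the remaining indices $z_i$ are revealed at the end.

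The conditional densities and probabilities of these observations multiply to the joint density of $(VY,Z)$ at its true value. By (F1), that density is at most $\alpha^{-n}(\sqrt2\alpha)^d$. We take negative logarithms and then expectations. Each $v_j\cdot Y$ has variance $1/12$, so its conditional entropy is at most $\frac12\ln(2\pi e/12)<1$. Writing $H_k$ for entropy in world $k$, we obtain
$$n\ln\alpha-d\ln(\sqrt2\alpha)\le d+E\sum_{i\in F}H_k(z_i)+(n-E|F|)\ln\alpha,$$
where $H_k(z_i)$ is evaluated just before the step that pins $i$.

The log has the same law for every $k$, so we may average over $k$ inside the expectation. By concavity, the average of $H_k(z_i)$ is at most the entropy of $(p_{i,b})_b$. By Pinsker's inequality, this is at most $\ln\alpha-2\beta^2$ when $i$ is pinned. Hence $2\beta^2E|F|\le d(1+\ln(\sqrt2\alpha))$. □

**The halting rule:** One addition removes the remaining small chance of compromise. Call a response of Algorithm 2, whether an answer or a denial, *bad* if it would leave some posterior probability $\Pr\{z_i=b\mid\text{transcript}\}$ more than $5\beta$ from $1/\alpha$. Let $\pi$ be the probability of a bad response, given the transcript and the current query.

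The auditor *halts* if its response would be bad. It also halts, on an independent coin toss, with probability $\pi'=\min(1,\pi/\beta)$. On halting, it denies the current query and all later ones.

**THEOREM 2.** *Algorithm 2 with the halting rule is $(\lambda,0,\alpha,T)$-private for every $T$. Against any attacker, it halts with probability $O(1/n)$.*

PROOF. First consider the algorithm without the halting rule. Call a query step *rough* if it changes some $p_{i,b}$ by more than $2\beta$. Call any other step rough if it changes some $p_{i,b}$ by more than $\beta$. Every step preserves the expectation of $p_{i,b}$.

- If the opening step is rough, then by symmetry all $n$ records are pinned. By Lemma 3 with $t=0$, this has probability $O(1/n)$.
- After a pinning step, $p_{i,b}$ is an average of $N$ independent variables in $[0,1]$. By Hoeffding's inequality, it moves by more than $\beta$ with probability at most $2n^{-4}$.
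- In a query step, the common branch changes $p_{i,b}$ by at most $\eta\beta$. The other branch has probability at least $\eta$, so the mean change on that branch is at most $\beta$ in absolute value. The worlds are independent on that branch, and Hoeffding's inequality applies again.

There are at most $2n$ query and pinning steps, and $\alpha n$ pairs $(i,b)$. So the event $R$ that some step is rough has probability $O(1/n)$.

Outside $R$, every $p_{i,b}$ stays within $4\beta$ of $1/\alpha$. Indeed, the step in which a record first deviates by more than $\beta$ leaves it within $3\beta$. The next step pins it, and it never moves again. The attacker's probabilities are therefore within $4\beta+\Pr\{R\mid\text{transcript}\}$ of $1/\alpha$. By Doob's maximal inequality, the probability that a bad response ever occurs is at most $\Pr\{R\}/\beta=O(1/n)$.

Now add the halting rule. The auditor halts in a given round with conditional probability at most $(1+1/\beta)\pi$. Summing over rounds, it halts with probability $O(1/n)$.

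Suppose that the attacker is told when the auditor halts. Until then, his posterior is the same as without the rule, since $\pi'$ depends only on public information. His probabilities are thus within $5\beta$ of $1/\alpha$. On halting, his posterior is a mixture of the previous posterior, with weight $\pi'$, and the posterior given a bad response, with weight $(1-\pi')\pi\le\beta\pi'$. His probabilities are then within $6\beta=\lambda/\alpha$ of $1/\alpha$, and they change no further. The real attacker's probabilities are averages of these, so the transcript is always safe. □

## 4. UTILITY OF DECOY AUDITORS

A query is likely to be answered when the worlds give its answer similar laws. The next two lemmas, proved in Appendices B and C, show that each world keeps its mean near where it started and gives a random query a nearly Gaussian answer. Let $\varphi_\sigma$ be the density of $N(0,\sigma^2)$.

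**LEMMA 4.** *Let $0<\epsilon<1/2$, and let $V$ be a fixed matrix with $d\le\epsilon n$ orthonormal rows. Let $\mu_F$ be the law of $X$ given $(VX,Z_F)$. With probability at least $1-2e^{-\epsilon n}$, all sets $F$ with $|F|\le\epsilon n$ satisfy*
$$|m(\mu_F)-\tfrac12\mathbf 1|^2\le Cn\epsilon\ln(1/\epsilon),$$
*where $C$ depends only on $\alpha$.*

**LEMMA 5.** *For all $\sigma>0$ and $\zeta\in(0,1)$ there is $\rho>0$ such that the following holds for large $n$. Let $\mu$ be regular and uniform on a polytope in $[0,1]^n$. Suppose that some $c\in[0,1]^n$ satisfies*
$$|m(\mu)-c|\le\rho\sqrt n\qquad\text{and}\qquad E_\mu\big|\,|X-c|^2/n-\sigma^2\big|\le\rho.$$
*Then, with probability at least $1-\exp(-n^{0.05})$ over $q$, the density of $2q\cdot(X-m(\mu))/\sqrt n$ is uniformly within $\zeta$ of $\varphi_\sigma$. This holds simultaneously under $\mu$ and under every $\mu(\cdot\mid z_i=b)$ with $\mu(z_i=b)\ge\zeta$.*

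Write $m_k=m(\mu_k)$.

**THEOREM 3.** *Algorithm 1 has $U_n=\Omega(n)$.*

PROOF. Set $\sigma^2=1/(12\alpha^2)$ and $\zeta=\varphi_\sigma(1+\sqrt\alpha)/2$. Take $\rho$ from Lemma 5, and a constant $\epsilon<1/2$ with $C\epsilon\ln(1/\epsilon)\le\rho^2$. After line 1, world $k$ is uniform on a cube of side $1/\alpha$, whose center we call $c_k$.

Consider a round chosen uniformly from the first $\lfloor\epsilon n\rfloor$. With probability $1-o(1)$, every world satisfies the hypotheses of Lemma 5 with $c=c_k$:

- Regularity follows from Lemma 1, since every query is evaluated in every world.
- The bound on $|m_k-c_k|$ is Lemma 4 with $F=\emptyset$, applied to the rescaled cube.
- The quantity $E_{\mu_k}\big||X-c_k|^2/n-\sigma^2\big|$ has expectation $O(n^{-1/2})$, because $\mu_k$ averages to the uniform law on its cube. Markov's inequality applies.

In world $k$, the variable $2q\cdot Y/\sqrt n$ has mean $h_k=2q\cdot(m_k-\frac12\mathbf 1)/\sqrt n$. By Jensen's inequality, $Eh_k^2\le4E(q\cdot Y)^2/n=1/6$. So $\max_k|h_k|\le\sqrt\alpha$ with probability at least $5/6$.

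When this bound and the conclusion of Lemma 5 both hold, the variable has density at least $2\zeta-\zeta$ on $[0,1]$ in every world. The query is then answered with probability at least $\zeta$. Hence $U_n\ge(5/6-o(1))\zeta\epsilon n$. □

The constant in Theorem 3 is very small, and the theorem allows most queries to be denied. The pinning auditor answers nearly all of a slightly shorter sequence.

**THEOREM 4.** *For fixed $\eta$ and $T=\lfloor n/(\ln\ln n)^2\rfloor$, Algorithm 2 with the halting rule has $U_T\ge(1-3\eta-o(1))T$.*

PROOF. By Theorem 2 we may ignore halting. Let $\varphi=\varphi_\sigma$ with $\sigma^2=1/12$, and choose $L$ with $\int_{-L}^L\varphi\ge1-\eta$. Let $\zeta>0$ be a small constant and $\epsilon=(\ln\ln n)^{-3/2}$.

Consider a round chosen uniformly from the first $T$. Since $N=O(\log n)$, the following hold for all worlds with probability $1-o(1)$.

- The law $\mu_k$ is regular, by Lemma 1.
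- We have $|F|\le\epsilon n$, by Lemma 3 and Markov's inequality. Lemma 4 holds for all small sets at once, so it applies to the adaptively chosen $F$. It gives $|m_k-\frac12\mathbf 1|^2\le\rho_n^2n$, where $\rho_n^2=C\epsilon\ln(1/\epsilon)=o(1/\ln N)$.
- We have $E_{\mu_k}\big||Y|^2/n-\frac1{12}\big|\le n^{-1/4}$, by Markov's inequality.

Given these facts, with probability $1-o(1)$ the query satisfies the conclusion of Lemma 5 in every world. By Hoeffding's inequality, it also satisfies $|s\cdot(m_k-\frac12\mathbf 1)|\le\zeta\sqrt n$ for all $k$, except with probability $2N\exp(-\zeta^2/(2\rho_n^2))=o(1)$.

The opening step gives all worlds the same total $S$. Therefore
$$2q\cdot m_k=s\cdot(m_k-\tfrac12\mathbf 1)+\tfrac12s\cdot\mathbf 1+S.$$
So $W=(2q\cdot X-\frac12s\cdot\mathbf 1-S)/\sqrt n$, which is the same function of the answer in all worlds, has mean at most $\zeta$ in absolute value in each. Since $|\varphi'|<3$, its density is within $4\zeta$ of $\varphi$. This holds under each $\mu_k$, and under each $\mu_k(\cdot\mid z_i=b)$ with $\mu_k(z_i=b)\ge\zeta$.

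Now condition world $k$ on an answer with $|W|\le L$, and fix $i$. By Bayes' rule, each probability $\mu_k(z_i=b)\ge\zeta$ is multiplied by $1+O(\zeta/\varphi(L))$. The other intervals have total probability at most $\alpha\zeta$ before the conditioning. They thus have total probability at most $\alpha\zeta+O(\zeta/\varphi(L))$ after it.

For small enough $\zeta$, every such answer therefore lies in $D$, and
$$\|g\|\ge(1-\eta)(1-\eta-8L\zeta)\ge1-3\eta.\qquad□$$

## 5. UTILITY OF SIMULATABLE AUDITORS

### 5.1 Uniformly Random Queries

The following bound covers every simulatable auditor, including one that selects queries in the light of earlier answers.

**THEOREM 5.** *Every simulatable auditor has $U_n=O(n/\log n)$.*

PROOF. Let $\chi_i$ be the indicator of $z_i=\alpha$, and let $M_i$ be its posterior mean. Put $\theta=0.01\ln n$ and
$$\Phi=\ln\sum_ie^{\theta M_i},\qquad w_i=e^{\theta M_i-\Phi}.$$
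The $M_i$ are martingales, so $\Phi$ is a submartingale. It stays in $[\ln n,\ln n+\theta]$. The weights $w_i$ sum to one and are at most $n^{-0.99}$, so $|w|^2\le n^{-0.99}$. We show that a typical answer raises $\Phi$ by $\Omega(\theta^2/n)$ in expectation.

*Most queries are informative.* Fix a safe transcript whose posterior is regular, and take covariances under that posterior. Let $C_i=\mathrm{Cov}(\chi_i,\tilde X)\in\mathbb R^{n+1}$. Regularity gives $|C_i|^2\le n^{0.9}$.

The first and last intervals are at least $1/3$ apart, and each has probability at least $(1-\lambda)/\alpha$. Writing the covariance in terms of two independent copies of $x_i$, we get
$$C_{ii}=\mathrm{Cov}(\chi_i,x_i)\ge c_0:=(1-\lambda)^2/(3\alpha^2).$$

For the next query, set $u_i=w_i(s_i-w\cdot s)$. Let $B$ be the matrix with rows $w_i(C_i-\sum_jw_jC_j)$. Then
$$\mathrm{Cov}(u\cdot\chi,\,2q\cdot X)=s^{\mathsf T}B\tilde s.$$
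Over the random $s$, this has mean $\sum_iw_iC_{ii}-\mathrm{Cov}(w\cdot\chi,w\cdot X)\ge c_0-n^{-0.045}$. Its variance is at most $2\|B\|_{\mathrm F}^2\le8n^{-0.09}$.

Similarly, $\mathrm{Var}(2q\cdot X)=\tilde s^{\mathsf T}\Sigma\tilde s$ has mean $\operatorname{tr}\Sigma\le n/4+n^{0.9}$ and variance at most $2\|\Sigma\|_{\mathrm F}^2\le2n^{1.9}$. By Chebyshev's inequality, all but an $O(n^{-0.09})$ fraction of queries are *informative*, meaning that
$$s^{\mathsf T}B\tilde s\ge c_0/2\qquad\text{and}\qquad\mathrm{Var}(2q\cdot X)\le n.$$

*An informative answer raises $\Phi$.* Suppose that such a query is answered. By simulatability, the decision to answer leaves the law of $X$ unchanged. Let $\Delta$ be the change in $M$ caused by the answer, and let $\xi$ be $2q\cdot X/\sqrt n$ minus its mean. Then
$$E\Delta=0,\qquad E[(u\cdot\Delta)\xi]\ge\frac{c_0}{2\sqrt n},\qquad E\xi^2\le1.$$
Also $E\xi^4=O(1)$ by (F2), and $|u\cdot\Delta|\le\sum_i|u_i|\le1$.

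For $|\tau|\le1/2$, the vector $w+\tau u$ is a probability vector. Its relative entropy with respect to $w$ is at most $\sum_i\tau^2u_i^2/w_i\le\tau^2$. The Gibbs variational inequality therefore bounds the change in $\Phi$ from below:
$$\ln\sum_iw_ie^{\theta\Delta_i}\ge\theta\,w\cdot\Delta+\theta\tau\,u\cdot\Delta-\tau^2.$$
Put $\tau_0=c_0\theta/(4\sqrt n)$. Take $\tau=\tau_0\xi$ if $|\tau_0\xi|\le1/2$, and $\tau=0$ otherwise. The expected change in $\Phi$ is then at least
$$\theta\tau_0\Big(\frac{c_0}{2\sqrt n}-8\tau_0^3E\xi^4\Big)-\tau_0^2\ge\frac{\tau_0^2}2.$$

*Counting.* The total expected increase of $\Phi$ is at most $\theta$. So the expected number of informative queries answered from safe transcripts with regular posteriors is at most $2\theta/\tau_0^2=O(n/\log n)$. Queries that are not informative add $O(n^{0.91})$. By Lemma 1, answers given from irregular posteriors add $O(n^{0.94})$. □

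This bound is attained by the auditor that answers whenever the conditional probability of a resulting compromise is at most $\delta/n$. This is an exact form of the auditor in [10]. It is simulatable, and it is $(\lambda,\delta,\alpha,n)$-private by the union bound. The following is proved in Appendix D.

**THEOREM 6.** *There is a constant $c>0$ such that, for $\delta\ge1/n$, this auditor answers all of the first $\lfloor cn/\ln n\rfloor$ random queries with probability $1-O(1/n)$.*

### 5.2 Small Queries

When each query involves few records, the gap is much larger.

**THEOREM 7.** *Fix $r\ge\alpha^2$, and let each query be a uniformly random set of $r$ records. Then Algorithm 1 has $U_n=\Omega(n)$, while every simulatable auditor has $U_n=O(1)$. The constants depend on $r$.*

PROOF. Each of the first $n/(2r^2)$ queries is disjoint from all earlier ones with probability at least $1/2$. Independently of this, with probability $\alpha^{-r}$ its records have indices $1,2,\dots,\alpha,1,2,\dots$ in world 1. The sums of its indices in any two worlds then differ by at most $(\alpha-1)^2<r$. In each world, $\alpha\,q\cdot X$ equals the index sum minus a sum of $r$ independent uniform variables on $[0,1]$. These laws have a common part of constant mass, so Algorithm 1 answers with constant probability.

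Now consider a simulatable auditor. Call a query *fresh* if it contains a record $i$ that lies in no previously answered query. Its answer is $x_i+R$, where $x_i$ is uniform and independent of $R\in[0,r]$ under the posterior. Let $\Psi$ be the distribution function of $R$, and put $K=2/(1-\lambda)^2$ and $u_j=r-j/3$.

Since $\Psi(u_0)=1$ and $\Psi(u_{3r+1})=0$, there is a first $j\le3r$ with $\Psi(u_{j+1})\le\Psi(u_j)/K$. It satisfies $\Psi(u_j)\ge K^{-3r}$. For the event $E=\{x_i+R\le u_j+1/3\}$, we have
$$\Pr\{E,\,z_i=1\}\ge\frac{\Psi(u_j)}\alpha,\qquad\Pr\{E,\,z_i=\alpha\}\le\frac{\Psi(u_j)}{K\alpha}.$$
After a safe answer, $z_i=1$ is at most $K/2$ times as likely as $z_i=\alpha$. Safe answers thus contribute at most $\Psi(u_j)/(2\alpha)$ to the first probability. It follows that answering a fresh query causes a compromise with probability at least $K^{-3r}/(2\alpha)$.

So the expected number of fresh queries answered up to the first compromise is at most $K_1=2\alpha K^{3r}$. These queries cover at most $rK_1$ records in expectation. A random query lies inside a given set of $\ell$ records with probability at most $\ell/n$. Over $n$ rounds, queries that are not fresh therefore add at most $rK_1$. □

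The argument for fresh queries works for any query size. In particular, a simulatable auditor with $\delta=0$ can answer no nonempty query. Combining Theorems 1, 3, 5, 6 and 7 answers the question raised in [13] for these queries.

**THEOREM 8.** *Let the data be uniform on $[0,1]^n$, fix $\lambda\in(0,1)$ and $\alpha\ge3$, and let $1/n\le\delta<1$. The price of simulatability is $\Theta(\log n)$ for uniformly random sum queries. It is $\Omega(n)$ for random sum queries of any fixed size $r\ge\alpha^2$.*

## 6. CONCLUSIONS

Denials that depend on the data can be designed to cancel what the answers reveal about individuals. For random sum queries on uniform data, this gives linear utility with no chance of compromise, which no simulatable auditor can match.

Three questions remain. First, we obtain linear utility and a small denial rate from two different auditors. We do not know whether the factor $(\ln\ln n)^2$ in Theorem 4 can be removed. Second, our auditors use exact conditional probabilities. Every world is uniform on an explicit polytope, so sampling is a natural route to an efficient implementation, but we have not analyzed its errors. Third, the guarantee is the one defined in [10, 13]. It concerns single records and an attacker whose prior is the true distribution. Our denials can reveal joint properties of the records, and the price of simulatability against attackers with side information is not determined here.

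## APPENDIX

## A. PROOF OF LEMMA 1

PROOF. By the law of total variance, $\operatorname{tr}\Sigma(\mu^t)$ is a nonnegative supermartingale with expectation at most $n/6$. Suppose that $\Sigma=\Sigma(\mu^{t-1})$ has largest eigenvalue $\Lambda>n^{0.9}$, with unit eigenvector $v=(v',v_0)$, where $v'\in\mathbb R^n$. Given $q_t$ and the occurrence of $E_t$, the expected drop in the trace is at least
$$\frac{\mathrm{Cov}(v\cdot\tilde X,\tilde s\cdot\tilde X)^2}{\mathrm{Var}(\tilde s\cdot\tilde X)}=\frac{\Lambda^2(v\cdot\tilde s)^2}{\tilde s^{\mathsf T}\Sigma\tilde s}.$$
The denominator has mean $\operatorname{tr}\Sigma\le n+\Lambda\le2n^{0.1}\Lambda$. So it exceeds $n^{0.2}\Lambda$ with probability at most $2n^{-0.1}$.

We claim that $|v\cdot\tilde s|\le n^{-0.1}$ with probability $O(n^{-0.06})$. If $|v'|\le n^{-0.04}$, then $|v_0|\ge0.9$, and the claim follows from Chebyshev's inequality. Otherwise, note that $\Lambda v_i^2\le\Sigma_{ii}\le1$ for $i\le n$, so $\|v'\|_\infty\le n^{-0.45}$. The Berry–Esseen theorem then bounds the probability by $O((n^{-0.1}+n^{-0.45})/|v'|)=O(n^{-0.06})$.

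For all other queries, the expected drop is at least $\Lambda n^{-0.4}\ge n^{0.5}$. These account for at most $n^{0.5}$ of the rounds being counted, in expectation. The exceptional queries account for $O(n^{0.94})$. □

## B. PROOF OF LEMMA 4

PROOF. Let $f_{F,z}(a)$ be the joint density of the event $Z_F=z$ and the value $VY=a$. There are at most $M=(e\alpha/\epsilon)^{\epsilon n}$ pairs $(F,z)$ with $|F|\le\epsilon n$. Put $f_0=e^{-5\epsilon n}/M$.

For every vector $u$, we have $Ee^{u\cdot Y}\le e^{|u|^2/24}$. Averaging this over a Gaussian $u$ in the row space of $V$ gives $Ee^{3|VY|^2}\le2^{d/2}$. Hence $|VY|^2\le\epsilon n$ except with probability $e^{-\epsilon n}$.

The ball $\{|a|^2\le\epsilon n\}$ has volume at most $e^{\pi\epsilon n}$, because $\int e^{-\pi|a|^2}da=1$. A union bound now gives
$$\Pr\{f_{F,Z_F}(VY)<f_0\text{ for some }|F|\le\epsilon n\}\le e^{-\epsilon n}+Mf_0e^{\pi\epsilon n}\le2e^{-\epsilon n}.$$

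Assume that this event does not occur. Cut $[0,1]$ into $K=\alpha\lceil1/\epsilon\rceil$ equal parts, which cuts the cube into $K^n$ cells. By Bayes' rule and (F1), $\mu_F$ gives each cell probability at most $K^{-n}(\sqrt2K)^d/f_0$. So the relative entropy of its law on cells, with respect to the uniform law, is at most
$$d\ln(\sqrt2K)+\ln(1/f_0)=O(n\epsilon\ln(1/\epsilon)).$$
The uniform law is a product, so this also bounds the sum of the relative entropies of the $n$ marginals. Let $\tau_i$ be the total variation distance of the $i$th marginal from uniform. Pinsker's inequality gives $\sum_i\tau_i^2=O(n\epsilon\ln(1/\epsilon))$. Since $|E_{\mu_F}x_i-\frac12|\le\tau_i+1/K$, the lemma follows. □

## C. PROOF OF LEMMA 5

PROOF. Choose smooth compactly supported functions $h_1,h_2,\dots$ that are dense in $C_0(\mathbb R)$. There are $J$ and $\omega>0$ with the following property: a log-concave law whose integrals of $h_1,\dots,h_J$ are within $\omega$ of those of $\varphi_\sigma$ has a density uniformly within $\zeta$ of $\varphi_\sigma$. Otherwise a sequence of counterexamples would converge weakly to $\varphi_\sigma$, contradicting (F3).

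Let $\mu'$ be $\mu$ or one of the conditioned laws in the statement. It is uniform on a polytope, and $\mu'\le\mu/\zeta$. By (F2), it suffices to control its integrals of $h_1,\dots,h_J$. Fix one such function $h$, write $m=m(\mu)$, and put
$$f(s)=E_{\mu'}\,h\big(s\cdot(X-m)/\sqrt n\big).$$
Replacing $s$ by $2q=s+\mathbf 1$ changes this by $O(n^{-0.05})$, since regularity gives $E_{\mu'}(\mathbf 1\cdot(X-m))^2\le n^{0.9}/\zeta$.

We first estimate the mean of $f$. Replacing the signs one at a time by standard Gaussians changes $Ef$ by $O(n^{-1/2})$, by Taylor's theorem. After the replacement, the argument of $h$ given $X$ is a centered Gaussian with variance $|X-m|^2/n$. This variance is within $2\rho$ of $|X-c|^2/n$. The Gaussian mean of $h$ is a Lipschitz function of the variance, with constant $\|h''\|_\infty/2$. Hence
$$\Big|Ef-\int h\varphi_\sigma\Big|\le\frac{3\rho\|h''\|_\infty}{2\zeta}+O(n^{-1/2}).$$
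This is at most $\omega/3$ if $\rho$ is small enough.

We next show that $f$ is concentrated. By Taylor's theorem,
$$f(s)-f(s^j)=\frac{2s_j}{\sqrt n}\,E_{\mu'}\Big[h'\big(s\cdot(X-m)/\sqrt n\big)(x_j-m_j)\Big]+O(1/n).$$
The matrix $E_{\mu'}(X-m)(X-m)^{\mathsf T}$ has norm at most $n^{0.9}/\zeta$. So the vector of expectations on the right has squared length $O(n^{0.9})$, and $\sum_j(f(s)-f(s^j))^2=O(n^{-0.1})$.

By (F4), $|f-Ef|\le\omega/3$ except with probability $\exp(-\Omega(n^{0.1}))$. A union bound over the at most $J(\alpha n+1)$ choices of $h$ and $\mu'$ completes the proof. □

## D. PROOF OF THEOREM 6

PROOF. Fix $1\le t\le cn/\ln n$, and define $\gamma$ by $e^{-2\gamma}=1-\lambda$. Let $A$ be the matrix whose rows are $\mathbf 1$ and the sign vectors of the first $t$ queries, and let $A_j$ be its columns. The pair $(A,AX)$ determines these queries and their true answers. We claim that for all $i$, all $u,u'\in[0,1]$ and every event $E$ determined by $(A,AX)$,
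$$\Pr\{E\mid x_i=u\}\le e^\gamma\Pr\{E\mid x_i=u'\}+O(n^{-5}).\tag{1}$$

Let $\psi$ be the density on $[0,1]$ proportional to $(x(1-x))^{60}$. The uniform density is a mixture in which $\psi$ has weight $1/\max\psi$. Generate each $x_j$ with $j\ne i$ from this mixture, and let $J$ be the set of coordinates drawn from $\psi$. Except with exponentially small probability, $|J|=\Omega(n)$.

The columns $A_j$ are independent and subgaussian, with $EA_jA_j^{\mathsf T}=I$. By [15, Theorem 5.39], the smallest singular value of $A_J$ is at least $\sqrt{|J|}-O(\sqrt t)-y$ except with probability $2e^{-\Omega(y^2)}$. So $A_JA_J^{\mathsf T}$ has smallest eigenvalue $\Omega(n)$, except with exponentially small probability. Put
$$v=A_J^{\mathsf T}(A_JA_J^{\mathsf T})^{-1}A_i.$$
Then $A_Jv=A_i$ and $|v|^2=O(t/n)$. Each $v_j$ is the inner product of $A_i$ with a vector of length $O(n^{-1/2})$ that is independent of $A_i$. By Hoeffding's inequality, $\|v\|_\infty\le n^{-0.45}$ except with probability $O(n^{-5})$.

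Condition on such a pair $(A,J)$ and on the coordinates outside $J\cup\{i\}$. Changing $x_i$ from $u$ to $u'$ has the same effect on $AX$ as adding $d=(u'-u)v$ to $X_J$. So (1) follows if the log-likelihood ratio
$$L=\sum_{j\in J}\ln\frac{\psi(x_j)}{\psi(x_j-d_j)}$$
exceeds $\gamma$ with probability $O(n^{-5})$.

Let $\ell_j=\min(x_j,1-x_j)$. Except with probability $O(n\cdot n^{-6.1})$, every $\ell_j$ with $j\in J$ is at least $n^{-0.1}$. Conditioned on this event, the $x_j$ remain independent and symmetric about $1/2$, and $E\ell_j^{-2}=O(1)$. The $j$th term of $L$ is
$$d_j(\ln\psi)'(x_j)+O(d_j^2/\ell_j^2),$$
where $(\ln\psi)'$ is odd about $1/2$ and has size $O(1/\ell_j)$. This term is $O(n^{-0.35})$ in absolute value, and its mean and variance are $O(d_j^2)$. Bernstein's inequality gives
$$\Pr\{L>\gamma\}\le\exp\Big(-\Omega\Big(\frac1{t/n+n^{-0.35}}\Big)\Big)\le n^{-5}$$
when $c$ is small enough. This proves (1).

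Averaging (1) over $u$ and $u'$ shows that each of $\Pr\{E\}$ and $\Pr\{E\mid z_i=b\}$ is at most $e^\gamma$ times the other, plus $O(n^{-5})$. Let $E$ be the event that the first $t$ queries and their true answers give $z_i=b$ a posterior probability above $e^{2\gamma}/\alpha$. Then $\Pr\{E\mid z_i=b\}\ge e^{2\gamma}\Pr\{E\}$, so $\Pr\{E\}=O(n^{-5})$. The same bound holds for a posterior below $e^{-2\gamma}/\alpha$. Thus the first $t$ true answers are unsafe with probability $O(n^{-4})$.

The first denial can occur in round $t$ only if this event has conditional probability above $\delta/n\ge n^{-2}$, given the queries and the earlier answers. By Markov's inequality, that has probability $O(n^{-2})$. Summing over $t$ completes the proof. □
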